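# Projections of multi-commodity flow formulations of the Capacitated Vehicle Routing Problem: universality and the hardness of multistar separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford and Salazar-González asked for the projections of five multi-commodity flow relaxations of the *Capacitated Vehicle Routing Problem*. We show that, in the directed model, all five projections are universal: every rational polytope in the unit cube occurs as a section. With two commodities per customer, this holds for unit demands and capacity 8, and persists for every stronger relaxation. With one commodity per customer, we use non-unit demands and a capacity that is constant or linear in the number of customers. Exponentially large coefficients are therefore unavoidable. On the other hand, one of the relaxations has a simple description in the undirected space. We also prove that separating the *knapsack large multistar* inequalities is strongly NP-hard, although a relaxation satisfying all of them is solvable in pseudo-polynomial time.

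**Keywords:** Vehicle routing; Multi-commodity flows; Projection; Computational complexity

## 1. Introduction

In the *Capacitated Vehicle Routing Problem* (CVRP), one seeks a cheapest set of routes through a depot that visit each customer once and respect a common vehicle capacity. Its formulations are usually compared by projecting their continuous relaxations onto the arc variables. The model result is due to Gouveia (1995): a single-commodity flow relaxation projects exactly onto the *generalized large multistar* (GLM) inequalities, which can be separated by minimum cuts.

Letchford and Salazar-González (2015) studied the stronger *multi-commodity flow* (MCF) formulations and left two questions open. The first is to characterise the projections of the formulations MCF1b, MCF1c, MCF1d, MCF2a and MCF2b, with the aim of replacing the flow variables by cutting planes. The second concerns the *knapsack large multistar* (KLM) inequalities. They showed that all of these can be enforced in pseudo-polynomial time, but no pseudo-polynomial separation algorithm was known.

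We make three contributions.

First, we describe all five projections by duality. For the undirected image of MCF2a, the description reduces to one explicit family, separable by minimum-cost flows.

Second, we prove that in the directed space the five projections contain every rational polytope in the unit cube as a section. For MCF2a and MCF2b, unit demands and capacity 8 suffice, and the section is shared by the convex hull of the integer solutions. Hence there are instances with $n$ customers that the MCF2a relaxation solves exactly, while *all* valid inequalities with integer coefficients up to $2^{\varepsilon n}$ together leave a gap. For MCF1c and MCF1d we use capacity 8 with non-unit demands, and for MCF1b capacity $O(n)$.

Third, we show that KLM separation is strongly NP-hard. We also show, with no complexity assumption, that no formulation of pseudo-polynomial size projects exactly onto the KLM inequalities in general.

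These results are structural. They do not give a stronger lower bound for the CVRP, and they concern exact rather than approximate descriptions.

Section 2 reviews earlier work, and Section 3 gives the descriptions. Universality is proved in Section 4, the KLM inequalities are treated in Section 5, and Section 6 concludes.

We work on the complete digraph $(V,A)$ with depot $0$ and customer set $V_c=\{1,\dots,n\}$. The demands $q_i\le Q$ and the capacity $Q$ are positive integers, and $q_0=0$. The fleet size is unrestricted. The arcs leaving and entering a set $S$ form $\delta^+(S)$ and $\delta^-(S)$. We write $w(F)=\sum_{a\in F}w_a$, $\;t^+=\max\{t,0\}$ and $x(S:j)=\sum_{i\in S}(x_{ij}+x_{ji})$.

## 2. Literature review

### 2.1. Inequalities in the two-index space

Let $X_I\subseteq\mathbb R^A$ be the convex hull of the incidence vectors of CVRP solutions. All relaxations below include

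$$x(\delta^+(i))=x(\delta^-(i))=1\quad(i\in V_c),\qquad x\ge0. \tag{1}$$

Let $\alpha\ge0$ and $\beta>0$ satisfy $\alpha(I)\le\beta$ whenever $I\subseteq V_c$ and $q(I)\le Q$. The KLM inequalities (Letchford, Eglese, & Lysgaard, 2002) are

$$\beta\,x(\delta^+(S))\ \ge\ \alpha(S)+\sum_{j\in V_c\setminus S}\alpha_j\,x(S:j)\qquad(S\subseteq V_c). \tag{2}$$

Taking $(\alpha,\beta)=(q,Q)$ gives the GLM inequalities. The *subtour elimination* (SE) inequalities $x(\delta^+(S))\ge1$, for $S\ne\emptyset$, are another special case. We call the set defined by (1) and (2) the *KLM polytope*.

The SE and GLM inequalities can be separated in polynomial time. Separation is NP-hard for the rounded capacity inequalities (Diarrassouba, 2017) and for several classes of knapsack inequalities (Del Pia, Linderoth, & Zhu, 2021). Neither result settles the KLM case, since (2) involves no rounding and the full knapsack polytope can be separated in pseudo-polynomial time.

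### 2.2. Multi-commodity flow formulations

For each customer $k$, let $f^k\ge0$ be a unit flow from $0$ to $k$ that vanishes on $\delta^-(0)\cup\delta^+(k)$. Let $g^k\ge0$ be a unit flow from $k$ to $0$ that vanishes on $\delta^-(k)\cup\delta^+(0)$. Sums over $k$ run over customers.

The formulations with one commodity per customer impose $f^k\le x$ and some of

$$\sum_{k\ne i}q_kf^k(\delta^+(i))\le Q-q_i\qquad(i\in V_c), \tag{3}$$

$$\sum_{k\ne i}q_kf^k_{ij}\le(Q-q_i)x_{ij}\qquad((i,j)\in A), \tag{4}$$

$$\sum_{k\ne i}q_k\big(f^i(\delta^+(k))+f^k(\delta^+(i))\big)\le Q-q_i\qquad(i\in V_c). \tag{5}$$

MCF1b (Gavish, 1984) uses (3). MCF1c uses (4), which implies (3) by summation. MCF1d uses (4) and (5).

The formulations with two commodities per customer impose $f^k+g^k\le x$. MCF2a (Letchford & Salazar-González, 2006) adds

$$\sum_{k\ne i}q_k\big(f^i(\delta^+(k))+g^i(\delta^-(k))\big)\le Q-q_i\qquad(i\in V_c). \tag{6}$$

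MCF2b adds instead the equations $f^k(\delta^+(i))=g^i(\delta^-(k))$ for distinct customers $i,k$, and

$$\sum_{k\ne i,j}q_k(f^k_{ij}+g^k_{ij})\le(Q-q_i-q_j)x_{ij}\qquad((i,j)\in A). \tag{7}$$

MCF2K also imposes (7) with $(q,Q)$ replaced by each pair $(\alpha,\beta)$ allowed in (2).

Write $X(\mathrm F)$ for the projection of the relaxation of formulation F, and SP for set partitioning with elementary routes. Letchford and Salazar-González (2015), who introduced MCF1c, MCF1d, MCF2b and MCF2K, proved that

$$X_I\subseteq X(\mathrm{SP})\subseteq X(\mathrm{MCF2K})\subseteq X(\mathrm{MCF2b})\subseteq X(\mathrm{MCF2a}). \tag{8}$$

They also proved that the MCF2K relaxation satisfies (2) and is solvable in pseudo-polynomial time. Further pseudo-polynomial relaxations appear in Letchford and Salazar-González (2019).

### 2.3. Projection and universality

Eliminating flows by duality is classical (Onaga & Kakusho, 1971; Rardin & Wolsey, 1993). Goemans (1994) showed that projection produces complicated inequalities for the Steiner tree problem.

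The closest antecedent of Section 4 is Itai's (1978) reduction of linear programming to two-commodity flow, sharpened by Ding, Kyng, and Zhang (2022). We borrow its idea of making two commodities complement each other on saturated arcs. Our normal form is related to the transportation polytopes of De Loera and Onn (2006).

Billera and Sarangarajan (1996) proved a universality theorem for the asymmetric travelling salesman polytope. That theorem concerns an integer hull, whereas ours apply to tractable relaxations.

## 3. Descriptions of the projections

### 3.1. The directed case

The side constraints of each formulation can be written as

$$\sum_k(D^kf^k+\bar D^kg^k)\le h(x),$$

where $h$ is affine and an equation counts as two inequalities. Choose multipliers $\lambda\ge0$, and potentials $\pi^k,\bar\pi^k\in\mathbb R^V$ that vanish at the depot. Put

$$\gamma^k_{ij}=\max\big\{0,\ \ \pi^k_j-\pi^k_i-(\lambda^TD^k)_{ij},\ \ \bar\pi^k_i-\bar\pi^k_j-(\lambda^T\bar D^k)_{ij}\big\}.$$

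The second or third term is omitted on arcs where $f^k$ or $g^k$, respectively, is required to vanish. For the MCF1 formulations, all barred terms are omitted. The following is a routine use of duality.

**Proposition 1.** *Each of the five projections is described by (1) and the inequalities*

$$\lambda^Th(x)+\sum_k\sum_{(i,j)\in A}\gamma^k_{ij}x_{ij}\ \ge\ \sum_k(\pi^k_k+\bar\pi^k_k). \tag{9}$$

**Proof.** Flow conservation gives $\pi^k_k=\sum f^k_{ij}(\pi^k_j-\pi^k_i)$ and $\bar\pi^k_k=\sum g^k_{ij}(\bar\pi^k_i-\bar\pi^k_j)$. Bounding these potential differences by the definition of $\gamma$ proves validity.

If $x$ satisfies (1) but admits no flows, Farkas' lemma gives a violated inequality of the form (9), with each $\gamma^k_{ij}$ at least the stated maximum. As $x\ge0$, lowering $\gamma^k_{ij}$ to that maximum preserves the violation. □

### 3.2. MCF2a with symmetric costs

When costs are symmetric, only the *undirected image* $\xi_{ij}=x_{ij}+x_{ji}$ matters.

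**Theorem 1.** *A vector $\xi\ge0$ is the undirected image of a point of $X(\mathrm{MCF2a})$ if and only if it has degree 2 at every customer and*

$$\sum_{i<j}\Big(|\pi_i-\pi_j|-\frac{q_i+q_j}{2}\Big)^{+}\xi_{ij}\ \ge\ 2\pi_k-Q \tag{10}$$

*for all $k\in V_c$ and all $\pi\in\mathbb R^V$ with $\pi_0=0$. These inequalities can be separated with $n$ minimum-cost flow computations.*

**Proof.** Give each arc $(i,j)$ capacity $\xi_{ij}$ and cost $(q_i+q_j)/2$. By minimum-cost flow duality, the inequalities (10) for a fixed $k$ hold exactly when two units can be sent from $0$ to $k$ at cost at most $Q$. This gives the separation routine.

If $(x,f,g)$ is feasible, then $F_{ij}=f^k_{ij}+g^k_{ji}$ is such a flow. Indeed, its cost is $q_k$ plus the left-hand side of (6) for customer $k$.

Conversely, take a cheapest two-unit flow $F$ for each $k$. It is acyclic because costs are positive. Thus $F_{ij}+F_{ji}\le\xi_{ij}$, and no flow enters $0$ or leaves $k$. Then $x_{ij}=\xi_{ij}/2$, $f^k_{ij}=F_{ij}/2$ and $g^k_{ij}=F_{ji}/2$ are feasible for MCF2a. □

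## 4. Universality of the projections

We now show that the family (9) cannot be reduced to one with small coefficients.

Call a polytope $P\subseteq\mathbb R^d$ a *section* of $X\subseteq\mathbb R^A$ if $P=\{y:\varphi(y)\in X\}$ for a map

$$\varphi(y)=x^*+\eta\sum_{i=1}^dy_iz^i,$$

where $\eta>0$ and the vectors $z^i\in\{0,\pm1\}^A$ have disjoint supports of at most 18 arcs each. This restriction prevents the map itself from hiding large coefficients.

### 4.1. A normal form for polytopes

A *presentation* of $P$ is an expression

$$P=\{(w_1,\dots,w_d):w\in[0,1]^N,\ Mw\le b\},$$

where $b$ is rational, $M$ is integral, and each row of $M$ has $\ell_1$-norm 1, 2 or 3. Its *size* $L$ is the number of rows plus the number of columns.

**Lemma 1.** *Every coordinate projection of a rational polytope in $[0,1]^N$ has a presentation of size polynomial in the encoding length of the given inequalities.*

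**Proof.** We may assume that no row is zero. Write an inequality as $p(w)-p'(w)\le b_0$, where $p$ and $p'$ have non-negative integer coefficients. Let $2^t$ be the least power of two that is at least the sum of these coefficients.

By binary expansion, $p(w)/2^t$ and $p'(w)/2^t$ are sums of terms $w_j/2^s$, with all partial sums in $[0,1]$. Introduce variables for the terms by equations $2w'=w$, and for the partial sums by equations $w''=w+w'$. The original inequality now involves at most two variables, with coefficients $\pm1$. □

Fix a presentation. For each column $j$, form a cycle of $2(2+\sum_i|M_{ij}|)$ *slots*, alternately positive and negative. Let $E$ be the set of all slots, and write $|E|=2m$. Then $m=O(L)$. Taking the edges of the cycles alternately gives two partitions $\mathcal B$ and $\mathcal C$ of $E$ into pairs.

We form a third partition $\mathcal R$, with a bound $r_R$ for each block $R$.

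- For row $i$, take $|M_{ij}|$ unused slots with the sign of $M_{ij}$ from each cycle $j$. This block has bound $\min\{3,\ b_i+\sum_j(-M_{ij})^+\}$.
- For $j\le d$, take one unused positive slot and one unused negative slot of cycle $j$. They form singleton blocks with bounds $y_j$ and $1-y_j$.
- Each remaining slot forms a singleton block with bound 1.

Every block has at most three slots.

**Lemma 2.** *A point $y$ lies in $P$ if and only if there are $u,v\in\mathbb R^E_+$ with*

$$u(B)=1\ \ (B\in\mathcal B),\quad v(C)=1\ \ (C\in\mathcal C),\quad u(R)\le r_R\ \ (R\in\mathcal R),\quad u+v\le\mathbf 1. \tag{11}$$

*Every solution has $v=\mathbf 1-u$, and hence $v(B)=1$ for $B\in\mathcal B$.*

**Proof.** A solution has $u(E)=v(E)=m$, so $v=\mathbf 1-u$ and $u(C)=1$ for all $C\in\mathcal C$. Thus $u$ takes a common value $w_j\in[0,1]$ on the positive slots of cycle $j$, and $1-w_j$ on the negative slots. The block bounds now say exactly that $Mw\le b$ and $w_j=y_j$ for $j\le d$. Conversely, any such $w$ defines a solution in this way. □

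### 4.2. Two commodities per customer

**Theorem 2.** *Let $P$ have a presentation of size $L$. There is an instance with $O(L)$ customers, unit demands and $Q=8$ such that $P$ is a section, under one map $\varphi$, of every set $X$ with*

$$X_I\subseteq X\subseteq X(\mathrm{MCF2a}).$$

By (8), this covers MCF2a, MCF2b, MCF2K and SP, with any valid inequalities added.

**Proof.** *The network.* Create a customer $k$, a customer for each block of $\mathcal R$, $\mathcal B$ and $\mathcal C$, and customers $e',e''$ for each slot $e$. Call these the *network customers*. Assign level 1 to each $R$ and $C$, level 2 to each $e'$, level 3 to each $e''$, and level 4 to each $B$.

For a slot $e$ in blocks $R$, $B$ and $C$, define the paths

$$U_e=(0,R,e',e'',B,k),\qquad W_e=(k,C,e',e'',0).$$

Their arcs are the *network arcs*. Give $(0,R)$ weight $\omega_{0R}=r_R$, and every other network arc weight 1. The total weight is at most $18m$. Set $\eta=1/(18m)$.

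*The map.* Define a CVRP solution $x^0$ by giving each network customer its own route, padded with new customers. A customer of level $\ell$ is in position $\ell+1$ on a route of five customers. Customer $k$ is in position 5 on a route of eight.

Let $p(i)$ and $s(i)$ be the predecessor and successor of $i$ in $x^0$, with $p(0)=s(0)=0$. Let $\chi_{ij}$ be the unit vector of arc $(i,j)$, with $\chi_{00}=0$. For a network arc $(i,j)$, put

$$\Delta_{ij}=\chi_{ij}-\chi_{i,s(i)}+\chi_{0,s(i)}-\chi_{p(j),j}+\chi_{p(j),0}.$$

This inserts the arc and reconnects the loose ends to the depot. Define

$$\varphi(y)=x^0+\eta\sum_{(i,j)}\omega_{ij}\Delta_{ij}.$$

Each $z^i$ is a difference of two vectors $\Delta_{0R}$, so $\varphi$ has the required form.

*If $y\in P$, then $\varphi(y)\in X_I$.* Take a solution of (11). Send $u_e$ along $U_e$ and $v_e$ along $W_e$. This respects the weights and saturates all arcs $(e',e'')$, $(B,k)$ and $(k,C)$. Hence $\omega$ is a non-negative combination of these paths and of single arcs of the remaining types. The coefficients sum to at most $18m$.

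For each such path or single arc $\Pi$, the vector $x^0+\sum_{a\in\Pi}\Delta_a$ is a CVRP solution. Its route through $\Pi$ has eight customers when $\Pi$ is $U_e$ or $W_e$, and at most five otherwise. Its other routes are old routes or pieces of them. Thus $\varphi(y)$ is a convex combination of these solutions and $x^0$.

*If $x=\varphi(y)\in X(\mathrm{MCF2a})$, then $y\in P$.* Consider simple paths in the support of $x$.

A path from $0$ to $k$ that follows the route of $k$, or equals some $U_e$, has four inner customers. Any other such path joins the network at a customer of some level $\ell$, after the $\ell$ padding customers that precede it. It then passes through levels $\ell,\dots,4$, and so has five inner customers.

A path from $k$ to $0$ that follows the route of $k$, or equals some $W_e$, has three inner customers. Any other such path passes through levels $1,\dots,\ell$ and then through $4-\ell$ padding customers, and so has four.

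Decompose $f^k$ and $g^k$ into paths and cycles. Constraint (6) for $k$ bounds their total flow through other customers by $7=4+3$. So $f^k$ uses only the route of $k$ and the paths $U_e$, and $g^k$ uses only that route and the paths $W_e$. Let $\eta u_e$ and $\eta v_e$ be the amounts on $U_e$ and $W_e$.

Since $f^k\le x$ and $f^k(\delta^-(k))=1=x(\delta^-(k))$, the flow $f^k$ saturates each arc $(B,k)$. Therefore $u(B)=1$. Likewise $g^k$ saturates each arc $(k,C)$, so $v(C)=1$. The bounds on $(0,R)$ and $(e',e'')$ give the rest of (11). □

### 4.3. One commodity per customer

There is now no return flow, so we use two different customers. We keep each of them out of part of the network by forcing it to saturate the entrance to that part.

**Theorem 3.** *Let $P$ have a presentation of size $L$. There are instances with $n=O(L)$ customers such that:*

*(a) $Q=8$, and $P$ is a section of every $X$ with $X(\mathrm{MCF1d})\subseteq X\subseteq X(\mathrm{MCF1c})$;*

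*(b) $Q=O(n)$, and $P$ is a section of $X(\mathrm{MCF1b})$.*

**Proof.** *The network.* The network customers are now $s_1,s_2,s_3,k_1,k_2$, the slots, and the blocks of the three partitions. Put $G=30m$ and $\eta=1/(3G)$. Let $\rho_R=r_R$ for blocks whose bound depends on $y$, and $\rho_R=\min\{1,r_R\}$ for the others.

Table 1 lists the network arcs and their weights. A slot is joined only to blocks that contain it. The last column is used later.

**Table 1.** Network arcs.

| Arc | Weight $\omega$ | Bound on load$/\eta$ in (a) |
|---|---|---|
| $(0,s_1),(0,s_2),(0,s_3)$ | $G$ | $4G$ |
| $(s_2,k_1),(s_3,k_1),(s_1,k_2),(s_3,k_2)$ | $G$ | $G$ |
| $(s_1,R)$ | $r_R$ | $5r_R$ |
| $(R,e)$ | $\rho_R$ | $2\rho_R$ |
| $(s_2,C)$ | 1 | 4 |
| $(C,e)$ | 1 | 2 |
| $(s_3,e)$ | 1 | 7 |
| $(s_3,B)$ | 2 | 12 |
| $(e,B)$ | 1 | 7 |
| $(B,k_1),(B,k_2)$ | 1 | 1 |

In (a), let $Q=8$ and $q_B=6$ for $B\in\mathcal B$. In (b), let $Q=6G$, $\;q_B=q_{k_1}=q_{k_2}=1/\eta$, and $q_e=Q-2$ for $e\in E$. In both cases the other network customers have demand 1.

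*The map.* Set $x=\eta\omega$ on network arcs. For each network customer $i$, add a *guard* $h_i$ of demand $Q-q_i$ and a *twin* $i^*$ of demand $q_i$. With $\theta_i=\eta\,\omega(\delta^-(i))$, set

$$x_{0h_i}=x_{i^*0}=1,\qquad x_{h_ii}=x_{0i^*}=1-\theta_i,\qquad x_{h_ii^*}=\theta_i,\qquad x_{i0}=1-\eta\,\omega(\delta^+(i)).$$

All other entries are zero. This defines $x=\varphi(y)$, and the degree equations hold. Each $y_j$ affects nine arcs for each of its two blocks, and its two effects on $(s_1,0)$ cancel. So $\varphi$ has the required form.

*Feasible flows imply $y\in P$.* Suppose that $x$ admits flows for MCF1c in (a), or for MCF1b in (b). In both cases (3) holds, and every commodity $j$ saturates $\delta^-(j)$.

Commodities $i$ and $i^*$ therefore send a load of $q_i=Q-q_{h_i}$ out of the guard $h_i$. By (3), no other commodity passes through it.

Commodity $k_1$ saturates $(s_2,k_1)$ and $(s_3,k_1)$. This uses all that it can send into $s_2$ and $s_3$. It cannot enter $k_2$, whose only outgoing arc in the support leads to the depot. Its remaining network flow thus follows paths $(0,s_1,R,e,B,k_1)$, in amounts $\eta u_e$, say. We obtain $u(B)=1$ and $u(R)\le r_R$.

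In the same way, commodity $k_2$ sends amounts $\eta v_e$ along paths $(0,s_2,C,e,B,k_2)$, with $v(B)=1$ and $v(C)\le1$. As $v(E)=m$, we have $v(C)=1$.

Finally, commodity $B$ saturates $(e,B)$. In (a), constraint (4) on this arc gives $6+u_e+v_e\le7$. In (b), constraint (3) at $e$ gives $1+u_e+v_e\le2$. Either way (11) holds.

*If $y\in P$, feasible flows exist.* The weight entering or leaving any network customer is at most $3G$, so $x\ge0$. Take a solution of (11).

Each guard is supplied directly. Each twin $i^*$ receives $\theta_i$ through $h_i$ and the rest directly. Each network customer $i$ receives $1-\theta_i$ through $h_i$, and the following amounts, in units of $\eta$, through the network.

- Each $s_t$ receives $G$ directly.
- Each $R$ receives $r_R$ via $s_1$, and each $C$ receives 1 via $s_2$.
- Each $e$ receives $\rho_R$ via $(s_1,R)$, 1 via $(s_2,C)$, and 1 via $s_3$.
- Each $B$ receives 2 via $s_3$, and 1 via $(s_3,e)$ for each $e\in B$.
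- Customer $k_1$ receives $G$ via each of $s_2,s_3$, and $u_e$ via $(s_1,R,e,B)$ for each $e$.
- Customer $k_2$ receives $G$ via each of $s_1,s_3$, and $v_e$ via $(s_2,C,e,B)$ for each $e$.

Each of these flows is at most $x$, since $u_e\le\min\{1,r_R\}=\rho_R$. Constraints (3) and (5) hold at guards and twins, and (4) holds on all arcs outside the network.

Consider (a). Summing demand times flow gives the last column of Table 1. Each entry is at most $(8-q_i)\omega_{ij}$, which proves (4).

For a network customer $i$, the path through its guard contributes $(Q-q_i)(1-\theta_i)$ to (5). Let $\eta\mu_i$ be the rest of $\sum_kq_kf^i(\delta^+(k))$, and let $\eta\nu_i$ be the load leaving $i$. Then (5) is equivalent to

$$\mu_i+\nu_i\le(8-q_i)\,\omega(\delta^-(i)),$$

which Table 2 confirms.

**Table 2.** Verification of (5) in case (a).

| $i$ | $\omega(\delta^-(i))$ | $\mu_i$ | Bound on $\nu_i$ |
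|---|---|---|---|
| $s_t$ | $G$ | 0 | $3G$ |
| $R$ | $r_R$ | $r_R$ | $4r_R$ |
| $C$ | 1 | 1 | 3 |
| $e$ | $\rho_R+2$ | $2\rho_R+3$ | 7 |
| $B$ | 4 | 6 | 2 |
| $k_1,k_2$ | $2G+m$ | $2G+9m$ | 0 |

Consider (b). The load leaving each $e$ and each $B$ is 2, and none leaves $k_1$ or $k_2$. At each remaining network customer, Table 2 bounds the total unweighted outgoing flow by $3G\eta=1$. The commodities involved have demands at most $Q-2$, so (3) holds. □

### 4.4. Consequences

**Corollary 1.** *There is an $\varepsilon>0$ with the following property. In each setting of Theorems 2 and 3, there are instances with arbitrarily large $n$ for which every finite integral linear description of any of the sets $X$ has a left-hand-side coefficient exceeding $2^{\varepsilon n}$ in absolute value.*

**Proof.** The triangle $P_t=\{y\in[0,1]^2:y_1-2^ty_2\ge0\}$ has a presentation of size $O(t)$, by repeated halving. Substituting $\varphi(y)$ into a description of $X$ gives a description of $P_t$. Some inequality $\lambda^Tx\ge\lambda_0$ must therefore induce the facet $y_1-2^ty_2\ge0$.

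For this inequality, $\lambda^Tz^1$ is a positive integer and $\lambda^Tz^2=-2^t\lambda^Tz^1$. Hence $\|\lambda\|_\infty\ge2^t/18$, while $n=O(t)$. □

Replacing MCF2a by other families of cuts with small coefficients does not help.

**Corollary 2.** *For some $\varepsilon>0$ and arbitrarily large $n$, there are instances with unit demands, $Q=8$ and non-negative integer arc costs such that:*

- *the MCF2a bound equals the integer optimum;*
- *the bound from all valid inequalities $\lambda^Tx\ge\lambda_0$ with $\lambda$ integral and $\|\lambda\|_\infty\le2^{\varepsilon n}$ is strictly smaller.*

*The costs need not be symmetric or metric.*

**Proof.** Apply Theorem 2 to $P_t$, and choose $\varepsilon$ so that $18\cdot2^{\varepsilon n}<2^t$ for large $t$. Let $\bar y$ lie in the relative interior of the facet used above. Let $c^Tx\ge c_0$ be an integral inequality, valid for $X(\mathrm{MCF2a})$, that induces this facet. It is tight at $\varphi(\bar y)\in X_I$. For the costs $c$, both the MCF2a bound and the optimum therefore equal $c_0$.

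There are finitely many vectors $\lambda$ of the stated size, and we take the best $\lambda_0$ for each. None of these inequalities induces the facet. On the section, each is thus either slack at $\bar y$ or satisfied identically. So all of them hold at $\varphi(y)$ for $y$ near $\bar y$, including points with $c^T\varphi(y)<c_0$.

Adding multiples of the degree equations makes $c$ non-negative and shifts all three values equally. □

The constructions also work with $d=0$. Feasibility of any presentation of size $L$ then becomes a membership test for one point with $O(L)$ non-zero entries. An exact separation routine for any of these sets is therefore a general routine for linear feasibility.

## 5. The complexity of the KLM inequalities

We first encode stable sets in the valid inequalities of a small knapsack problem, and then embed that problem in a fractional routing. The auxiliary notation in this section is independent of Section 4.

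### 5.1. A knapsack construction

Let $(W,F)$ be a graph with $W=\{1,\dots,\nu\}$. Put

$$D=3\nu^3,\qquad d_v=D+2\nu v^2+v,\qquad p=12D,\qquad T=3p(p+1).$$

Then $D<d_v\le2D$. For $u\ne v$, the sum $d_u+d_v$ determines $u+v$ and $u^2+v^2$, and hence the pair $\{u,v\}$.

Create an item for each element of $J=W\cup F$, with *weight*

$$t_v=T/3+d_v\quad(v\in W),\qquad t_{uv}=T/3+1-d_u-d_v\quad(uv\in F),$$

and *size* $s_j=3t_j-1$. Let $N=T|J|$. Add $N$ *ballast* items of weight $p$ and $N$ of weight $p+1$, each with size three times its weight. Let $H$ be the set of all items. A set *fits* if its total size is at most $3T$.

These definitions give four facts.

1. No four items of $J$ fit, since their size is at least $4T-4p+8>3T$.
2. Any three items of $J$ have weight at least $T+3-p$.
3. Three items of $J$ have weight $T+1$ exactly when they form an *edge triple* $\{u,v,uv\}$. Indeed, three node items are too heavy, and a triple with two or more edge items is too light.
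4. For $j\in J$, we have $T-t_j=ap+b(p+1)$ with integers $0\le a,b\le T$, because $T-t_j\ge p^2$.

Call $\alpha\in\mathbb R^H_+$ *admissible* if $\alpha(I)\le1$ for every set $I$ that fits. Choose $\theta_v\in[0,1/3]$ for $v\in W$, and put $\theta_j=1/3$ for $j\in F$. Let $z_j=(t_j-\theta_j)/T$ for $j\in J$, and $z_j=0$ for ballast. Thus $0\le z_j<1$. Define

$$\Phi=\max\Big\{\sum_{j\in H}(\alpha_j-z_j)^+:\alpha\text{ admissible}\Big\}.$$

**Lemma 3.** $\;T\Phi=N(2p+1)+|F|/3+\max\{\theta(I):I\subseteq W\text{ stable}\}$.

**Proof.** By facts 1–3, a set that fits has weight at most $T$, unless it is an edge triple. Given a stable set $I$, put $\alpha_j=(t_j-1)/T$ for $j\in W\setminus I$, and $\alpha_j=t_j/T$ otherwise. Every edge triple meets $W\setminus I$, so $\alpha$ is admissible. This proves "$\ge$".

Now take any admissible $\alpha$. Averaging it within each ballast type preserves admissibility and the objective. So we may write its ballast values as $(p-\epsilon_1)/T$ and $(p+1-\epsilon_2)/T$. Either type alone can fill the knapsack exactly, so $\epsilon_1,\epsilon_2\ge0$. Put $\epsilon=\epsilon_1+\epsilon_2$.

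By fact 4, $T\alpha_j\le t_j+T\epsilon$ for $j\in J$. With $\zeta_j=(t_j-T\alpha_j)^+$, it follows that

$$T(\alpha_j-z_j)^+\le(\theta_j-\zeta_j)^++T\epsilon.$$

After multiplication by $T$, the ballast contributes $N(2p+1)-N\epsilon$ to the objective. Since $N=T|J|$,

$$T\sum_{j\in H}(\alpha_j-z_j)^+\le N(2p+1)+\theta(J_0),\qquad\text{where }J_0=\{j\in J:\zeta_j<1/3\}.$$

An edge triple fits and has weight $T+1$, so its $\zeta$-values sum to at least 1. Thus $J_0$ contains no edge triple.

If an edge item is missing from $J_0$, add it, deleting one of its ends if both are present. This creates no edge triple and does not reduce $\theta(J_0)$. Eventually $J_0$ consists of $F$ and a stable set, which proves "$\le$". □

### 5.2. A fractional routing

Fix $\sigma\ge1$. Let $H'$ be a set of $|H|$ further items, each of size $3T$. The items of $H\cup H'$ are the *heavy* customers.

Put $\Gamma=\sigma+|H|$ and $M=\lceil\Gamma\rceil$. The *light* customers are a mate $j'$ for each heavy customer $j$, and a *hub* $K$ of $M$ further customers. Let $\Lambda$ be the number of light customers.

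Give light customers demand 1, give each heavy customer $j$ demand $(\Lambda+1)s_j$, and set $Q=3T(\Lambda+1)+\Lambda$. A set of customers then respects the capacity exactly when its heavy part fits.

Treating $K$ for the moment as one node, define $x$ as follows:

- for $j\in H$: $\;x_{0j'}=z_j$, $\;x_{Kj'}=1-z_j$ and $x_{j'j}=x_{j0}=1$;
- for $j\in H'$: $\;x_{0j}=x_{jj'}=x_{j'K}=1$;
- $x_{0K}=\sigma$ and $x_{K0}=\Gamma-\sum_{j\in H}(1-z_j)$.

Divide the value of each arc incident with $K$ equally among the $M$ hub customers. Give each arc inside $K$ the value $(1-\Gamma/M)/(M-1)$, and all other arcs the value zero. Then (1) holds.

**Lemma 4.** *The point $x$ satisfies all SE inequalities. It violates a KLM inequality if and only if $\Phi>\sigma$.*

**Proof.** For a customer $j\notin S$, the degree equations give

$$x(\delta^+(S\cup\{j\}))=x(\delta^+(S))+1-x(S:j). \tag{12}$$

So if $S$ contains one member of a pair $\{j,j'\}$, adding the other does not increase the cut. Moreover, for fixed $S\setminus K$, the cut value is a concave function of $|S\cap K|$.

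Let $I$ be the set of heavy customers whose pairs meet $S$. Completing these pairs, and then taking all or none of $K$, gives

$$x(\delta^+(S))\ge\min\{|I|,\ \Gamma+z(I\cap H)\}. \tag{13}$$

The second value is attained by $K$ together with the pairs of $I$.

If $I\neq\emptyset$, then (13) gives the SE inequality. If $\emptyset\ne S\subseteq K$, it follows by concavity from the values 1 at $|S|=1$ and $\Gamma$ at $|S|=M$.

Now consider a pair $(\alpha,\beta)$ in (2). All light customers can be added to any heavy set that fits. Hence $\beta$ is at least the sum of the light coefficients plus the maximum value of $\alpha$ on such heavy sets. Inequality (2) is therefore implied by a KLM inequality supported on heavy customers, together with KLM inequalities supported on single light customers. By (12), the latter are SE inequalities.

We may thus assume that $\alpha$ is supported on heavy customers and that $\beta=1$. The right-hand side of (2) is then $\alpha(I)$, which is at most $|I|$. By (13), a violation exists exactly when

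$$\alpha(I)-z(I\cap H)>\Gamma$$

for some $I$ and some such $\alpha$.

An item of $H'$ fits with no other heavy item, so its coefficient can be set to 1 independently of the rest. The maximum of the left-hand side is therefore $|H'|+\Phi$. Since $\Gamma=|H'|+\sigma$, the result follows. □

### 5.3. Separation, optimisation and extended formulations

Given $\tau\ge0$, choose

$$\sigma=\big(N(2p+1)+|F|/3+\tau\big)/T.$$

Lemmas 3 and 4 then give

$$x\text{ lies in the KLM polytope}\iff\theta(I)\le\tau\text{ for every stable set }I. \tag{14}$$

**Theorem 4.** *When $Q$ is written in unary, it is NP-complete to decide whether a rational point satisfying (1) violates a KLM inequality. This remains true for points that satisfy all SE and GLM inequalities. Moreover, KLM separation is strongly NP-hard.*

**Proof.** For membership in NP, guess $S$ and normalise $\beta=1$. Maximising the right-hand side of (2) over $\alpha$ is a linear program whose constraints can be separated by knapsack dynamic programming. It is therefore solvable in polynomial time (Grötschel, Lovász, & Schrijver, 1988).

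For hardness, take a graph and an integer $1\le\kappa\le\nu$. Put $\theta_v=1/3$ for all $v$, and $\tau=(\kappa-1)/3$. By (14), a KLM inequality is violated exactly when the graph has a stable set of size $\kappa$. The numbers $n$ and $Q$, and all numerators and denominators in $x$, are bounded by a polynomial in $\nu$.

The SE inequalities hold by Lemma 4. As in its proof, the GLM inequalities reduce to the heavy vector $\alpha_j=s_j/(3T)$. This vector has $\alpha_j=z_j$ on $J$. Thus

$$\sum_{j\in H}(\alpha_j-z_j)^+=N(2p+1)/T\le\sigma,$$

and no GLM inequality is violated. □

**Corollary 3.** *Unless P = NP, no algorithm optimises linear functions over the KLM polytope in time polynomial in the input length and $Q$.*

**Proof.** Only facets of a 0-1 knapsack polytope are needed in (2), and these have polynomial encoding length. The equivalence of optimisation and separation (Grötschel et al., 1988) therefore applies. □

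**Corollary 4.** *For some $\varepsilon>0$, there are arbitrarily large instances for which every linear extended formulation of the KLM polytope has at least $2^{(nQ)^\varepsilon}$ inequalities.*

**Proof.** Fix $\tau=1/3$. The instance does not depend on $\theta\in[0,1/3]^W$, and $x$ is an affine function of $\theta$. By (14), an extended formulation with $s$ inequalities yields, after scaling, one with $s+2\nu$ inequalities for

$$Z=\{\theta\in\mathbb R^W_+:\theta(I)\le1\text{ for all stable }I\}.$$

Consider the matrix with entries $1-\theta(I)$, indexed by vertices $\theta$ of $Z$ and stable sets $I$. By the factorisation theorem of Yannakakis (1991), its non-negative rank is at most $s+2\nu+1$.

The stable set polytope is described by $y\ge0$ and the inequalities $\theta^Ty\le1$ for vertices $\theta$ of $Z$. It therefore has a slack matrix of non-negative rank at most $s+3\nu+1$. Fiorini, Massar, Pokutta, Tiwary, and de Wolf (2015) give graphs on $\nu$ nodes for which this rank is $2^{\Omega(\sqrt\nu)}$. Since $nQ$ is polynomial in $\nu$, the result follows. □

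## 6. Conclusion

In the directed space, the projections of all five MCF relaxations are as general as linear programming itself. For the two-commodity formulations, no stronger relaxation removes the need for exponentially large coefficients. The KLM results show that, unless P = NP, a relaxation satisfying these inequalities can be solved in time polynomial in the input length and $Q$ only by being strictly stronger than they are on some instances, as MCF2K is.

Two questions remain open. Our sections use non-symmetric points, so they do not decide whether the undirected image of MCF2b is universal or has a description like (10). Also, the gap in Corollary 2 may be very small, and it would be useful to know how much of the MCF2b bound can be recovered in practice from (10) and the GLM inequalities.
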